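\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\subsection#1{\paragraph{#1.}}
\def\hp{\hat\pi}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\div{\operatorname{div}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf Posterior Chances and Mutual Information for Incomplete Discrete Data:\\ A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A contingency table with partly classified samples and a Dirichlet
prior leads to a posterior whose moments have, in general, no closed form.
Hutter and Zaffalon showed that this posterior is unimodal and that the
expectation maximization (EM) algorithm finds its mode. They also derived
leading order expressions for the mean and (co)variance of the chances and of
the mutual information. We give a short, self-contained proof of these results,
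error terms included. The score differs from its linearization by at most a
multiple of a chi-square statistic, and integration by parts shows that the
posterior mean of this statistic is exactly the dimension of the simplex. This
replaces Laplace's method, together with its Taylor remainders, tail estimates
and Gaussian integrals. The resulting bounds are explicit and hold as soon as
every cell count is at least two, however many samples are incomplete.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Suppose that a class and a feature have unknown joint chances $\pi_{ij}$, and
that some of $N$ samples reveal only one of the two variables. Hutter and
Zaffalon \cite{HZ03} (see also \cite{HZ05}) studied the posterior of $\pi$ and
of the \emph{mutual information} $I(\pi)$ in this situation, with feature
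selection in view. Their paper has no numbered theorem. Its main mathematical
result has two parts: $(a)$ The posterior is unimodal, and EM converges to its
global maximum $\hp$. $(b)$ The means of $\pi$ and $I$ are $\hp$ and $I(\hp)$ up
to $O(N^{-1})$, and their (co)variances are given up to $O(N^{-2})$ by quickly
computable expressions.

For $(a)$, they compute a Hessian and quote the local convergence of EM. The
classical self-contained proof rests on an entropy inequality of Csisz\'ar and
Tusn\'ady \cite{CT84,VSK85,Ius92}, followed by a compactness argument. We use
the same inequality. Our only addition is that for positive cell counts it is a
contraction, which gives uniqueness, convergence and a rate in one step. Linear
rates for EM under other hypotheses are known, see e.g.\ \cite{KKS21}.

Most of the work lies in $(b)$. In \cite{HZ03} the posterior is replaced by a
Gaussian without an estimate of the error, and the passage from $\pi$ to $I$ is
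taken from \cite{Hut02}. The usual justification is \emph{Laplace's method}
\cite{KTK90}: one cuts out a neighborhood of the mode, bounds the tail, expands
to fourth order, and cancels the cubic term by symmetry. Finite sample bounds
are given in \cite{KGB22,Kat23}. The closest result is that of Katsevich
\cite{Kat23}, who obtains a relative covariance error of order $d^2/N$ in
dimension $d$, up to model dependent factors, and works out the case of complete
multinomial data. The closest in method are proofs by \emph{integration by
parts} (Stein's identity). Dehaene and Barthelm\'e \cite{DB15} combine it with
the Brascamp--Lieb inequality, in one dimension and under global bounds on
derivatives that fail for $\log\pi_{ij}$. Fischer et al.\ \cite{FGRS22} apply it
to exponential families and obtain bounds in terms of expected Taylor
remainders. All these works treat broad classes of models.

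In this work we use a feature of the particular model, which we have not seen
exploited for this purpose. The remainder of the linearized score is dominated,
on the whole simplex, by a multiple of the score $W$ in the radial direction.
Hence the same integration by parts that yields the main terms also bounds the
errors. Section \ref{secID} states the result and proves it for the chances.
There we also observe that the constraint $\sum_{ij}\pi_{ij}=1$ merely subtracts
$\hp\hp^T/N$ from the inverse Hessian, which shortens the expressions of
\cite{HZ03}. Section \ref{secMD} treats the mutual information. Beyond
elementary calculus and linear algebra we use only Jensen's inequality, the
divergence theorem and, for the Gaussian limit, L\'evy's continuity theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posterior Distribution of the Chances}\label{secID}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

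\subsection{Missing data}
Take a table with $r\ge2$ rows (classes) and $s\ge2$ columns (feature values).
Each sample reveals a cell, a row or a column. Let $S$ run through these three
kinds of sets, with counts $n_S=n_{ij}$, $n_{i?}$ and $n_{?j}$, respectively,
and total $N=\sum_Sn_S>0$. For a vector $u\in\mathbb R^{rs}$ put
$u_S=\sum_{ij\in S}u_{ij}$. An index $+$ denotes summation. For an ignorable
missing data mechanism, the posterior density on the probability simplex is
\[
  p(\pi)\propto e^{L(\pi)},\qquad L(\pi)=\sum_Sn_S\log\pi_S ,
\]
where terms with $n_S=0$ are dropped. The exponents of the Dirichlet prior are
absorbed into the $n_{ij}$, so counts may be any nonnegative reals. Expectations
refer to $p$. We write
\[
  d=rs-1,\qquad m=\min_{ij}n_{ij}
\]
for the dimension of the simplex and the smallest cell count.

\subsection{The mode and the Hessian}
Let $\hp$ maximize $L$. By Lagrange's condition, $\partial L/\partial\pi_{ij}$
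is constant on the support of $\hp$, and averaging with weights $\hp_{ij}$ shows
that the constant is $N$:
\begin{equation}\label{stat}
  \sum_{S\ni ij}\frac{n_S}{\hp_S}=N\qquad\text{whenever }\hp_{ij}>0 .
\end{equation}
Thus $\hp$ is a fixed point of the EM iteration $\pi^{t+1}=T\pi^t$, where
\[
  (T\pi)_{ij}=\frac{\pi_{ij}}N\sum_{S\ni ij}\frac{n_S}{\pi_S}.
\]
Now let $m>0$. Then $\hp$ is interior, $\hp_{ij}\ge n_{ij}/N$, and (\ref{stat})
says that
\begin{equation}\label{lin}
  \sum_Sn_S\frac{u_S}{\hp_S}=Nu_{++}\qquad\text{for all }u .
\end{equation}
The Hessian $A$ of $-L$ at $\hp$ is the positive definite matrix given by
$u^TAv=\sum_Sn_Su_Sv_S/\hp_S^2$. With $e=(1,\dots,1)^T$, equation (\ref{lin})
reads $A\hp=Ne$. So $A^{-1}e=\hp/N$, and the covariance expression of
\cite{HZ03} reduces to\footnote{This reflects the homogeneity of the likelihood,
which also underlies the multinomial--Poisson transformation \cite{Bak94}.}
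\begin{equation}\label{Sigma}
  \Sigma:=A^{-1}-\frac{A^{-1}ee^TA^{-1}}{e^TA^{-1}e}=A^{-1}-\frac{\hp\hp^T}N .
\end{equation}

\subsection{The result}
Let $D(q\|\pi)=\sum_{ij}q_{ij}\log(q_{ij}/\pi_{ij})$ be the relative entropy, and
\[
  I(\pi)=\sum_{ij}\pi_{ij}\log\frac{\pi_{ij}}{\pi_{i+}\pi_{+j}},\qquad
  \ell_{ij}=\log\frac{\hp_{ij}}{\hp_{i+}\hp_{+j}} .
\]

\begin{theorem}\label{thm}
\begin{itemize}
\item[(i)] $L$ is concave, and EM converges to a global maximizer from every
start with positive entries. If $m>0$, the maximizer is unique and
\[
  D(\hp\|\pi^t)\le(1-\kappa)^tD(\hp\|\pi^0),\qquad
  \kappa:=\min_{ij}\frac{n_{ij}}{N\hp_{ij}}\in(0,1].
\]
\item[(ii)] If $m\ge2$, then for every cell $ij$ and every vector $a$,
\[
  |E[\pi_{ij}]-\hp_{ij}|\le\frac dm\,\hp_{ij},\qquad
  \big|\Var[a^T\pi]-a^T\Sigma a\big|\le\frac{18d^2}m\,a^T\Sigma a .
\]
\item[(iii)] If $m\ge2$, then with $\tau_*=\sqrt{\ell^T\Sigma\ell}+2/\sqrt m$,
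\[
  |E[I]-I(\hp)|\le\frac d{\sqrt m}\,\tau_*,\qquad
  \big|\Var[I]-\ell^T\Sigma\ell\big|\le\frac{18d^2}m\,\tau_*^2 .
\]
\item[(iv)] Fix $r$, $s$ and $c>0$, and let $N\to\infty$ with $m\ge cN$. Then
\begin{align*}
  E[\pi]&=\hp+O(N^{-1}), & \Cov[\pi]&=\Sigma+O(N^{-2}),\\
  E[I]&=I(\hp)+O(N^{-1}), & \Var[I]&=\ell^T\Sigma\ell+O(N^{-2}).
\end{align*}
A bounded change of the prior exponents affects only the error terms. Moreover,
$\pi$ is asymptotically Gaussian, and so is $I$ if $I(\hp)$ stays away from $0$.
\end{itemize}
\end{theorem}

The result of \cite{HZ03} consists of (i) without the rate, of (iv), and of the
closed forms (\ref{mfo}), (\ref{gen}), (\ref{varmfo}) and (\ref{vargen}) derived
below. The positive start in (i) and the condition $m\ge cN$ in (iv) are not
spelled out there. Two examples at the end of this section show that they cannot
simply be omitted. If every cell has a positive probability of being completely
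observed, then for suitable $c$ the condition $m\ge cN$ holds almost surely for
all large $N$.

\subsection{Unimodality and convergence of EM}
$L$ is a nonnegative combination of logarithms of linear functions, hence
concave. Throughout the paper we measure $\pi$ against the mode by
\[
  \Delta=\pi-\hp,\qquad x_S=\pi_S/\hp_S .
\]
Let $\pi$ be positive on the support of $\hp$. On this support, (\ref{stat})
shows that $(T\pi)_{ij}/\pi_{ij}$ is the average of the numbers $1/x_S$,
$S\ni ij$, with weights $n_S/(N\hp_S)$. Take logarithms, apply Jensen's
inequality, and sum with weights $\hp_{ij}$. This gives the inequality of
\cite{CT84},
\begin{equation}\label{CT}
  D(\hp\|\pi)-D(\hp\|T\pi)\;\ge\;-\sum_S\frac{n_S}N\log x_S
  \;=\;\frac{L(\hp)-L(\pi)}N .
\end{equation}
If $m>0$, then $\sum_Sn_S(x_S-1)=0$ by (\ref{lin}). So the right hand side equals
\[
  \sum_S\frac{n_S}N(x_S-1-\log x_S)\;\ge\;
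  \kappa\sum_{ij}\hp_{ij}(x_{ij}-1-\log x_{ij})\;=\;\kappa D(\hp\|\pi),
\]
where we discarded the nonnegative row and column terms. This proves uniqueness
and the contraction, and hence convergence.

If $m=0$, we finish in the classical way. The iterates stay positive on every
$S$ with $n_S>0$, hence by (\ref{stat}) on the support of every maximizer.
Summing (\ref{CT}) over $t$ gives $L(\pi^t)\to\max L$. So we may take for $\hp$
a limit point of the iterates. Then $D(\hp\|\pi^t)$ is nonincreasing by
(\ref{CT}) and tends to $0$ along a subsequence, whence $\pi^t\to\hp$. This
proves (i).

\subsection{Integration by parts}
In the proofs of (ii)--(iv) we assume $m\ge2$. Let $u$ be either a constant
vector with $u_{++}=0$, or the radial field $\Delta$. Its divergence within the
simplex is $0$ or $d$, respectively. By (\ref{lin}), the (negative) score in
direction $u$ is
\begin{equation}\label{score}
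  \sigma_u:=-\partial_uL=\sum_Sn_S\frac{u_S}{\hp_S}\Big(1-\frac1{x_S}\Big).
\end{equation}
The divergence theorem gives $\int\div(gpu)=0$, that is,\footnote{Let
$\mu=\min_{ij}\pi_{ij}$. Every $g$ used below is smooth in the interior, with
$g=O(\mu^{-1})$ and $\nabla g=O(\mu^{-2})$ as $\mu\to0$. Since $m\ge2$, we have
$p=O(\mu^2)$ and $\nabla p=O(\mu)$. So $gp$ vanishes on the boundary and has a
bounded gradient, and $E[|g|^2]<\infty$.}
\begin{equation}\label{parts}
  E[g\,\sigma_u]=E[\partial_ug]+E[g]\div u .
\end{equation}
We linearize the score by means of the identity
\begin{equation}\label{key}
  x_S-1=\Big(1-\frac1{x_S}\Big)+y_S,\qquad
  y_S:=x_S+\frac1{x_S}-2=\frac{(x_S-1)^2}{x_S}\ge0 .
\end{equation}
The point of the proof is that the remainders $y_S$ add up to the radial score:
\[
  W:=\sum_Sn_Sy_S=\sigma_\Delta .
\]
For complete data, $W$ is Pearson's chi-square statistic. Each $x_S$ is an
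average of the $x_{ij}$, and $x+1/x$ is convex, so
\begin{equation}\label{yW}
  y_S\le\max_{ij}y_{ij}\le W/m\qquad\text{for all }S .
\end{equation}
Since $\partial_\Delta x_S=x_S-1$ and $1/x_S\le2+y_S$, we have
$\partial_\Delta y_S=y_S(1+1/x_S)\le y_S(3+W/m)$. Hence
$\partial_\Delta W\le3W+W^2/2$. Now use (\ref{parts}) with $u=\Delta$. The choice
$g=1$ gives $E[W]=d$, and $g=W$ gives $E[W^2]\le d^2+3d+E[W^2]/2$. Therefore
\begin{equation}\label{W}
  E[W]=d,\qquad E[W^2]\le8d^2 .
\end{equation}
This is all we need to know about the concentration of the posterior.

\subsection{Mean of $\pi$}
Fix $v$ with $v_{++}=0$, and put $w_S=v_S/\hp_S$ and
$\tau^2=v^TAv=\sum_Sn_Sw_S^2$. Each $w_S$ is an average of the $w_{ij}$, so
$|w_S|\le\tau/\sqrt m$. Multiplying (\ref{key}) by $n_Sw_S$ and summing, we get
\begin{equation}\label{R}
  v^TA\Delta=\sigma_v+R,\qquad
  |R|=\Big|\sum_Sn_Sw_Sy_S\Big|\le\frac{\tau W}{\sqrt m}.
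\end{equation}
By (\ref{parts}), $E[\sigma_v]=0$. For the choice $v=E[\Delta]$, the expectation
of (\ref{R}) therefore gives $\tau^2\le\tau d/\sqrt m$. For this $v$ we have
$w_S=E[x_S]-1$, so
\begin{equation}\label{mean}
  |E[x_S]-1|\le d/m\qquad\text{for all }S .
\end{equation}
This proves the first half of (ii).

\subsection{Covariance of $\pi$}
Given $a$, choose instead $v=\Sigma a$. By (\ref{Sigma}), $\Sigma e=0$ and
$Av=a-(\hp^Ta)e$. Hence
\[
  v_{++}=0,\qquad v^TA\Delta=a^T\Delta,\qquad \tau^2=a^Tv=a^T\Sigma a .
\]
For a function $f$, expand $\Var[f-\sigma_v]$ and apply (\ref{parts}) with $g=f$
and with $g=\sigma_v$. This gives\footnote{This is the computation behind the
Cram\'er--Rao inequality, and behind the use of the score as a control variate
\cite{AC99}.}
\begin{equation}\label{CR}
  \Var[f]=2E[\partial_vf]-E[\partial_v\sigma_v]+\Var[f-\sigma_v].
\end{equation}
Here $\partial_v\sigma_v=\sum_Sn_Sw_S^2x_S^{-2}$, and
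\[
  x_S^{-2}-1=y_S(2+1/x_S)-2(x_S-1),\qquad 0\le y_S(2+1/x_S)\le4y_S+y_S^2 .
\]
By (\ref{yW}), (\ref{W}) and (\ref{mean}) it follows that
$|E[x_S^{-2}]-1|\le6d/m+8d^2/m^2\le10d^2/m$. So (\ref{CR}) implies
\begin{equation}\label{var}
  |\Var[f]-\tau^2|\;\le\;2\,\big|E[\partial_vf]-\tau^2\big|
  +\frac{10d^2}m\tau^2+E[(f-\sigma_v)^2].
\end{equation}
For $f=a^T\Delta$ the first term vanishes, and the last is
$E[R^2]\le8d^2\tau^2/m$. This completes the proof of (ii).

\subsection{Closed form when only features are missing}
It remains to evaluate $\Sigma$, for which $m>0$ suffices. In the notation of
\cite{HZ03},
\[
  \rho_{ij}=N\frac{\hp_{ij}^2}{n_{ij}},\qquad
  \rho_{i?}=N\frac{\hp_{i+}^2}{n_{i?}},\qquad
  \rho_{?j}=N\frac{\hp_{+j}^2}{n_{?j}},\qquad \rho_{i+}=\sum_j\rho_{ij},
\]
where a zero count gives the value $\infty$. The system $Az=Na$ reads
\begin{equation}\label{sys}
  \frac{z_{ij}}{\rho_{ij}}+\frac{z_{i+}}{\rho_{i?}}+\frac{z_{+j}}{\rho_{?j}}=a_{ij}.
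\end{equation}
Let all $n_{?j}=0$, so that the third term is absent. Multiplying by $\rho_{ij}$
and summing over $j$ gives
$z_{i+}/\rho_{i?}=\sum_l\rho_{il}a_{il}/(\rho_{i+}+\rho_{i?})$, and thus
\begin{equation}\label{F}
  z_{ij}=\sum_lF_{ijl}a_{il},\qquad
  F_{ijl}:=\rho_{ij}\delta_{jl}-\frac{\rho_{ij}\rho_{il}}{\rho_{i+}+\rho_{i?}} .
\end{equation}
Also $L=\sum_i(n_{i+}+n_{i?})\log\pi_{i+}+\sum_{ij}n_{ij}\log(\pi_{ij}/\pi_{i+})$,
and each of the two sums is maximized by relative frequencies. Hence
\begin{equation}\label{mfo}
  \hp_{ij}=\frac{n_{i+}+n_{i?}}N\,\frac{n_{ij}}{n_{i+}},\qquad
  N\Sigma_{(ij)(kl)}=F_{ijl}\delta_{ik}-\hp_{ij}\hp_{kl}.
\end{equation}
In \cite{HZ03} the last term is expressed through
$\tilde Q_{i?}=\rho_{i?}/(\rho_{i?}+\rho_{i+})$ and
$\tilde Q=\sum_i\rho_{i+}\tilde Q_{i?}$. The two forms agree, because (\ref{F})
with $a=e$ and $z=\hp$ shows that $\rho_{ij}\tilde Q_{i?}=\hp_{ij}$, and so
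$\tilde Q=1$.

\subsection{Closed form in the general case}
Move $\beta_j=z_{+j}/\rho_{?j}$ to the right hand side of (\ref{sys}). Then
(\ref{F}) gives $z_{ij}=\sum_lF_{ijl}(a_{il}-\beta_l)$, and summing over $i$ yields
\[
  (G\beta)_j=\sum_{il}F_{ijl}a_{il},\qquad G_{jl}:=\rho_{?j}\delta_{jl}+F_{+jl}.
\]
Here $G$ is indexed by the columns with $n_{?j}>0$, the other $\beta_j$ being
zero. Each symmetric matrix $(F_{ijl})_{jl}$ is positive semidefinite by the
Cauchy--Schwarz inequality, so $G$ is invertible. Substituting back, we obtain
\begin{equation}\label{gen}
  N\Sigma_{(ij)(kl)}=F_{ijl}\delta_{ik}
  -\sum_{j'l'}F_{ijj'}[G^{-1}]_{j'l'}F_{kll'}-\hp_{ij}\hp_{kl}.
\end{equation}
The first two terms are the expression for $NA^{-1}$ in
\cite{HZ03}.\footnote{We have corrected two misprints: $\rho_{kl}$ for
$\rho_{il}$ in the definition of $F$, and $Q_{i?}$ for $\tilde Q_{i?}$ in that of
$\tilde P$ below.}

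\subsection{Two examples on the hypotheses}
Let $r=s=2$. First take $n_{11}=n_{22}=1$, $n_{1?}=n_{?2}=2$, and all other
counts zero. Started in proportion to the complete counts, EM stays at
$\pi_{11}=\pi_{22}=\frac12$, where $e^L=\frac1{64}$. But
$\pi_{11}=\pi_{12}=\pi_{22}=\frac13$ gives the larger value $\frac{16}{729}$. So
(i) can fail if the start has zero entries.

Next take all $n_{ij}=2$, all $n_{?j}=0$, and $n_{1?}=n_{2?}\to\infty$. Then
$\pi_{1+}$ concentrates at $\frac12$, while $\pi_{11}/\pi_{1+}$ keeps the
distribution Beta$(3,3)$. Hence $\Var[\pi_{11}]\to\frac1{112}$, whereas
(\ref{mfo}) gives $\Sigma_{(11)(11)}\to\frac1{64}$. So large $N$ alone does not
suffice in (iv).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posterior Distribution of Mutual Information}\label{secMD}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Mean of $I$}
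Take $v=\Sigma\ell$, so that $\tau^2=\ell^T\Sigma\ell$ and
$\tau_*=\tau+2/\sqrt m$. We have $I=\sum_S\pm\pi_S\log\pi_S$, with the sign $+$
for cells and $-$ for rows and columns. Inserting
$\log\pi_S=\log\hp_S+\log x_S$ gives
\[
  f:=I(\pi)-I(\hp)=\ell^T\Delta+B,\qquad B:=\sum_S\pm\pi_S\log x_S .
\]
The two standard bounds on the logarithm,
\begin{equation}\label{log}
  1-1/x_S\le\log x_S\le x_S-1,
\end{equation}
differ by exactly $y_S\le W/m$. The cells, the rows and the columns each
partition the table, and over a partition $\sum\pi_S(1-1/x_S)=0$. So each of the
three sums $\sum\pi_S\log x_S$ lies in $[0,W/m]$, and $|B|\le2W/m$. With
(\ref{R}) we get
\begin{equation}\label{RI}
  |f-\sigma_v|=|R+B|\le\tau_*W/\sqrt m .
\end{equation}
Taking expectations proves the first half of (iii).

\subsection{Variance of $I$}
Since $v_{++}=0$, we have $\partial_vf=\tau^2+\sum_S\pm v_S\log x_S$. Here
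$\sum_S|v_S|=\sum_S\hp_S|w_S|\le3\tau/\sqrt m$, and by (\ref{log}) and (\ref{mean}),
\[
  |E[\log x_S]|\le|E[x_S]-1|+E[y_S]\le2d/m .
\]
Inserting these bounds and (\ref{RI}) into (\ref{var}) completes the proof of (iii):
\[
  |\Var[I]-\tau^2|\;\le\;\frac{12d\tau}{m^{3/2}}+\frac{10d^2\tau^2}m
  +\frac{8d^2\tau_*^2}m\;\le\;\frac{18d^2\tau_*^2}m .
\]

\subsection{Closed forms and computation time}
Note that $\hp^T\ell=I(\hp)$, and put
\[
  \tilde K=\sum_{ij}\rho_{ij}\ell_{ij}^2,\qquad
  \tilde J_{i+}=\sum_j\rho_{ij}\ell_{ij},\qquad
  \tilde P=\sum_i\frac{\tilde J_{i+}^2}{\rho_{i+}+\rho_{i?}} .
\]
If only features are missing, (\ref{mfo}) gives
\begin{equation}\label{varmfo}
  N\ell^T\Sigma\ell=\tilde K-\tilde P-I(\hp)^2,
\end{equation}
which takes $O(rs)$ operations. In \cite{HZ03} the last term appears as
$\tilde J^2/\tilde Q$, where $\tilde J=\sum_i\tilde J_{i+}\tilde Q_{i?}=I(\hp)$
and $\tilde Q=1$. In the general case, (\ref{gen}) gives
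\begin{equation}\label{vargen}
  N\ell^T\Sigma\ell=\tilde K-\tilde P-I(\hp)^2-h^TG^{-1}h,\qquad
  h_j:=\sum_i\rho_{ij}\Big(\ell_{ij}-\frac{\tilde J_{i+}}{\rho_{i+}+\rho_{i?}}\Big).
\end{equation}
This takes $O(rs^2)$ operations to form $G$ and $O(s^3)$ to invert it, in
addition to $O(rs)$ for each EM step.

\subsection{Leading order}
For any $a$ and $v=\Sigma a$ we have $\tau^2=a^Tv\le\|a\|_\infty\tau/\sqrt m$, so
$a^T\Sigma a\le\|a\|_\infty^2/m$. From now on let $m\ge cN$. Then
$\hp_{ij}\ge c$ and $\|\ell\|_\infty\le\log(1/c)$, so $\tau_*=O(N^{-1/2})$. The
four expansions in (iv) now follow from (ii), with polarization for the
off-diagonal entries, and from (iii).

Suppose that another prior adds bounded numbers $b_{ij}$ to the $n_{ij}$, and let
$\pi$ be the new mode. For large $N$ its entries are at least $c/2$. The
derivative of $L+\sum_{ij}b_{ij}\log\pi_{ij}$ along $\Delta$ vanishes at $\pi$,
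which means that $W=\sum_{ij}b_{ij}\Delta_{ij}/\pi_{ij}$. The left hand side is
at least $m\|\Delta\|^2$ and the right hand side is $O(\|\Delta\|)$, so
$\Delta=O(N^{-1})$. The quantities $I(\hp)$, $\ell$ and $N\Sigma$ are smooth
functions of $\hp$ and the $n_S/N$ on the compact set where all $\hp_{ij}$ and
$n_{ij}/N$ are at least $c/2$. Hence they too change by $O(N^{-1})$.

\subsection{Gaussian limit}
Let $v=\Sigma a$ with $\tau>0$, and put $Z=a^T\Delta/\tau$ and
$\psi(\theta)=E[e^{\mathrm i\theta Z}]$. By (\ref{R}), $\sigma_v=\tau Z-R$. So
(\ref{parts}) with $g=e^{\mathrm i\theta Z}$ gives
\[
  |\psi'(\theta)+\theta\psi(\theta)|=|E[Rg]|/\tau\le d/\sqrt m .
\]
Integrating the derivative of $e^{\theta^2/2}\psi(\theta)$, we obtain
$|\psi(\theta)-e^{-\theta^2/2}|\le|\theta|d/\sqrt m$, uniformly in $a$. By
L\'evy's continuity theorem, $\Delta$ standardized by $\Sigma$ converges in
distribution to a standard Gaussian in dimension $d$.

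For $a=\ell$, the variable $(I-I(\hp))/\tau$ differs from $Z$ by $B/\tau$, and
$E[|B|]\le2d/m$. It remains to bound $\tau$ from below. Put
$\bar\ell=\ell-I(\hp)e$. Since $\Sigma e=0$ and $\hp^T\bar\ell=0$, we have
$\tau^2=\bar\ell^TA^{-1}\bar\ell$. Some $\ell_{ij}$ is nonpositive, because
$\hp_{ij}$ and $\hp_{i+}\hp_{+j}$ both sum to one. Hence
$\|\bar\ell\|\ge I(\hp)$. Together with $\|A\|\le rsN/c^2$ this gives
$\tau\ge cI(\hp)/\sqrt{rsN}$. So if $I(\hp)$ stays away from $0$, then
$E[|B|]/\tau\to0$, and $(I-I(\hp))/\tau$ is asymptotically standard Gaussian.
Moreover $\tau_*=O(\tau)$, so by (iii) one may equally center at $E[I]$ and scale
by $\sqrt{\Var[I]}$. This completes the proof of Theorem~\ref{thm}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The results of Hutter and Zaffalon follow from comparing $x_S-1$, $\log x_S$ and
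$1-1/x_S$. The first describes the chances, the second the likelihood and the
mutual information, and the third the score. The gaps between the first and the
third, weighted by the counts, add up to a statistic whose posterior mean is
exactly $rs-1$. This fact and a bound on the second moment control every error
term. The bounds also show that, for a table of given size, the accuracy of the
approximations is guaranteed by the smallest complete cell count, whatever the
number of incomplete samples. We have not tried to optimize the constants.

\end{document}
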